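\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfw}{\boldsymbol{\omega}}
\newcommand{\bfphi}{\boldsymbol{\phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Neighboring Early Stopping for Random Features:\\ A Short Proof of the Oracle Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Chen and Wang recently introduced a neighboring early-stopping rule for kernel ridge regression with random features (KRR-RF). Their main theorem says that the rule attains the oracle learning rate up to a logarithmic factor. We give a short, self-contained proof of this theorem. The proof measures the regularization path against a single vector, the population solution at the oracle scale, so that the random feature approximation is analyzed only once. The covariance bounds come from an elementary argument about products of random contractions, and no matrix concentration inequality is used. The only result quoted is Bernstein's inequality in a Hilbert space.

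The proof also gives a stronger statement. The number of features needs to be sufficient only at the oracle scale, any positive threshold constant is allowed, and the power of the logarithm falls from $4$ to $7/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Random features \cite{rahimi} turn kernel ridge regression (KRR) into a linear ridge problem of moderate dimension. With enough features, the resulting KRR-RF estimator keeps the optimal learning rates of KRR \cite{caponnetto,rudi}. These rates require a regularization parameter matched to the unknown source and capacity exponents. Wang, Chen and Wang \cite{wcw} choose the parameter from the data by a neighboring early-stopping rule (NESR). The rule moves from weak to strong regularization and stops when two consecutive estimators differ by more than an empirical noise level. By \cite[Theorem 2]{wcw}, it loses only a logarithmic factor against the oracle choice. The purpose of this paper is to prove that theorem simply.

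\paragraph*{Related literature on adaptive rules and random features.}
Selection by comparing estimators goes back to Lepskii \cite{lepskii} and was developed for kernel methods in \cite{devito,lu,blanchard}. The closest predecessor of NESR is the rule of Lin \cite{lin} for exact KRR, which introduced the grid and the neighboring comparisons. Nguyen and M\"ucke \cite{nguyen} analyze a different adaptive rule for random features, based on smoothed residuals, in the well-specified case.

For a prescribed regularization parameter, the basic analysis of KRR-RF is due to Rudi and Rosasco \cite{rudi}. Misspecified targets are treated in \cite{li,wang}. Mourtada and Rosasco \cite{mourtada} bound the expected risk of ridge regression without matrix concentration, using exchangeability. None of these results covers NESR, and we know of no argument for its guarantee other than the one outlined in \cite{wcw}.

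\paragraph*{Our Contribution.}
The argument in \cite{wcw} invokes an error bound, effective-dimension estimates and covariance bounds at every grid point, and a comparison bound for every neighboring pair. We replace this apparatus by two observations. First, the normal equation of the population solution at the oracle scale controls the bias of the estimators, and of their neighboring differences, at all smaller scales. Second, only a one-sided covariance bound is needed, and it may lose a logarithm. Such a bound follows from a second-moment computation and Markov's inequality, and the same lemma serves for the features and for the data. No result of \cite{wcw}, and no earlier learning rate, is used.

\section{Preliminaries}\label{sec:pre}

We adopt the setting of \cite{wcw} and write $n=|D|$ for the sample size.

\subsection{Kernel Ridge Regression with Random Features}

Let $\mathcal X\subset\mathbb R^d$ be compact and let $D=\{(\bfx_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from a distribution $\rho$ on $\mathcal X\times\mathbb R$. Put $f_\rho(\bfx)=\E[y|\bfx]$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$ and $\|f\|_D^2=n^{-1}\sum_if(\bfx_i)^2$. The kernel has the form
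\[
K(\bfx,\bfx')=\int_\Omega\phi(\bfx,\bfw)\phi(\bfx',\bfw)\,d\pi(\bfw)
\]
for a probability measure $\pi$. Draw $\bfw_1,\dots,\bfw_M$ i.i.d.\ from $\pi$, independently of $D$, and set
\[
\bfphi_M(\bfx)=\frac{(\phi(\bfx,\bfw_j))_{j\le M}}{\sqrt M},\qquad
\Phi=\frac{(\bfphi_M(\bfx_1),\dots,\bfphi_M(\bfx_n))}{\sqrt n}\in\mathbb R^{M\times n},\qquad
\mathbf y_D=\frac{(y_i)_{i\le n}}{\sqrt n}.
\]
Define $S_M:\mathbb R^M\to L^2_{\rho_{\mathcal X}}$ by $S_M\bfu=\bfu^T\bfphi_M(\cdot)$, and let
\[
C_{M,D}=\Phi\Phi^T,\qquad C_M=S_M^*S_M,\qquad L_M=S_MS_M^*.
\]
The KRR-RF estimator is $f_{M,D,\lambda}=S_M\bfu_{M,D,\lambda}$, where $\bfu_{M,D,\lambda}=(C_{M,D}+\lambda I)^{-1}\Phi\mathbf y_D$.

\subsection{Assumptions and Oracle Tuning}

With $\psi_{\bfw}=\phi(\cdot,\bfw)$, the integral operator of $K$ on $L^2_{\rho_{\mathcal X}}$ is $L_K=\E[\psi_{\bfw}\otimes\psi_{\bfw}]$, and $L_M=M^{-1}\sum_j\psi_{\bfw_j}\otimes\psi_{\bfw_j}$. For a positive trace-class operator $A$, let $\cN_A(\lambda)=\Tr[A(A+\lambda I)^{-1}]$. This function is nonincreasing, is at most $\Tr(A)/\lambda$, and satisfies $\cN_A(\lambda)\le\theta\cN_A(\theta\lambda)$ for $\theta\ge1$. We abbreviate
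\[
\cN=\cN_{L_K},\qquad \cN_M=\cN_{L_M}=\cN_{C_M},\qquad \cN_{M,D}=\cN_{C_{M,D}}.
\]
The assumptions are those of \cite{wcw}.

\begin{assumption}\label{ass1}
The map $\phi$ is continuous, $|\phi|\le\kappa$ for some $\kappa\ge1$, and the reproducing kernel Hilbert space of $K$ is separable.
\end{assumption}

\begin{assumption}\label{ass2}
$\E[|y|^p|\bfx]\le\frac12p!B^{p-2}\sigma^2$ for all $\bfx$ and all integers $p\ge2$. In particular, $|f_\rho|\le\sigma$.
\end{assumption}

\begin{assumption}\label{ass3}
$f_\rho=L_K^rh_\rho$ with $r\in(0,1]$ and $\|h_\rho\|_\rho\le R$.
\end{assumption}

\begin{assumption}\label{ass4}
$\cN(\lambda)\le Q^2\lambda^{-\gamma}$ for all $\lambda>0$, where $\gamma\in[0,1]$.
\end{assumption}

\begin{assumption}\label{ass5}
$\|(L_K+\lambda I)^{-1/2}\psi_{\bfw}\|_\rho^2\le F\lambda^{-\alpha}$ for all $\bfw$ and $\lambda>0$, where $\alpha\in[0,1]$.
\end{assumption}

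The oracle scale and the exponent of the feature budget are
\[
\mu=\lambda_{\mathrm{opt}}=n^{-\frac1{2r+\gamma}},\qquad
\beta=\alpha+s(1+\gamma-\alpha),\quad\text{where } s=\max\{2r-1,0\}.
\]
Note that $\mu\le1$, $n\mu^{2r}=\mu^{-\gamma}\ge1$ and $\beta\ge\alpha$. The symbol $\lesssim$ hides a factor depending only on $\kappa,B,\sigma,R,Q,F,r,\gamma$.

\subsection{Two Tail Bounds}

We quote Bernstein's inequality in a separable Hilbert space \cite{ps}; see also \cite[Theorem 3.1 and the proof of Theorem 3.3]{pinelis}. Let $\xi_1,\dots,\xi_m$ be independent and centered, with $\sum_i\E\|\xi_i\|^p\le\frac12p!Vb^{p-2}$ for all integers $p\ge2$. Then for $t>0$,
\begin{equation}\label{bern}
\Big\|\sum_i\xi_i\Big\|\le2\big(\sqrt{Vt}+bt\big)\quad\text{with probability at least }1-2e^{-t}.
\end{equation}
The moment condition holds in particular if $\|\xi_i\|\le b$ and $\sum_i\E\|\xi_i\|^2\le V$.

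If $Z_1,\dots,Z_m$ are i.i.d.\ with values in $[0,b]$, then
\begin{equation}\label{scalar}
\frac1m\sum_iZ_i\le2\E Z_1+\frac{bt}m\quad\text{with probability at least }1-e^{-t}.
\end{equation}
Indeed, $e^x\le1+2x$ on $[0,1]$ gives $\E\exp(\sum_iZ_i/b)\le\exp(2m\E Z_1/b)$, and Markov's inequality applies.

\section{Method}\label{sec:method}

We recall the rule, state the estimate on which its analysis rests, and relate our approach to earlier ones.

\subsection{The Neighboring Early-Stopping Rule}

Fix $\delta\in(0,1)$ and a step size $h$. Following \cite{wcw}, let
\[
\lambda_k=\frac1{hk},\qquad K_{\max}=\Big\lfloor\frac n{4\kappa^2h}\Big\rfloor,\qquad
\delta_D=\frac\delta{5K_{\max}},\qquad \ell=\log\frac{16}{\delta_D},
\]
and let $K_{ES}$ be the largest $k\le K_{\max}$ with
\begin{equation}\label{admissible}
\frac{2(\kappa^2\lambda_k^{-1}+1)\log(8/\delta_D)}n+\sqrt{\frac{2\kappa^2\log(8/\delta_D)}{\lambda_kn}}\le\frac12 .
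\end{equation}
The empirical noise level is
\[
\cW(\lambda)=\frac1{n\sqrt\lambda}+\Big(1+\frac1{\sqrt{\lambda n}}\Big)\sqrt{\frac{\max\{\cN_{M,D}(\lambda),1\}}n}.
\]
It is nonincreasing in $\lambda$, and $\cW(\lambda/2)\le2\cW(\lambda)$. Write
\[
\bfu_k=\bfu_{M,D,\lambda_k},\qquad \cW_k=\cW(\lambda_k),\qquad H_k=C_{M,D}+\lambda_kI,\qquad \|\bfu\|_{H_k}=\|H_k^{1/2}\bfu\|_2 .
\]
The neighboring discrepancies are $\Delta_k=\|\bfu_k-\bfu_{k-1}\|_{H_{k-1}}$ for $k\ge2$, and we put $\Delta_1=0$. NESR tests whether $\Delta_k\ge C_{ES}\lambda_{k-1}\cW_{k-1}\ell^2$. With $c_0=C_{ES}/h$, its choice is
\begin{equation}\label{rule}
\mathcal I=\big\{2\le k\le K_{ES}:(k-1)\Delta_k\ge c_0\ell^2\cW_{k-1}\big\},\qquad
\widehat k=\max(\mathcal I\cup\{1\}),\qquad \lambda_{ES}=\lambda_{\widehat k}.
\end{equation}
In \cite{wcw}, $c_0$ is twice the constant $C_2$ of their comparison bound. Here it may be any positive number.

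As in \cite[Theorem 2]{wcw}, we assume from now on that
\begin{equation}\label{standing}
\text{Assumptions \ref{ass1}--\ref{ass5} hold},\quad h\ge1,\quad 2r+\gamma>1,\quad K_{ES}\ge2,\quad \lambda_{K_{ES}}\le\mu\le\lambda_1 .
\end{equation}
In particular $n\ge8$, $K_{\max}\le n/4$ and $\mu\ge\lambda_{K_{ES}}\ge4\kappa^2/n$. Our feature budget is
\begin{equation}\label{budget}
M\ge(1+F)\,\mu^{-\beta}\log\frac{20n}\delta .
\end{equation}

\subsection{Motivation and Key Comparison Estimate}

The rule needs to be analyzed only at scales $\lambda_k\le\mu$, since above $\mu$ its own thresholds control the path. Below $\mu$, there is no need to show that the bias is of order $\lambda_k^r$, because the target rate is $\mu^r$. One reference vector therefore suffices. We take the population solution at the oracle scale and its residual,
\[
\bfv=S_M^*(L_M+\mu I)^{-1}f_\rho,\qquad g=f_\rho-S_M\bfv=\mu(L_M+\mu I)^{-1}f_\rho .
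\]
They do not depend on $D$, and they satisfy the normal equation
\begin{equation}\label{normal}
\mu\bfv=S_M^*g .
\end{equation}

\begin{proposition}\label{key}
Assume \eqref{standing} and \eqref{budget}. There is a constant $C_1\lesssim1$ such that, with probability at least $1-\delta$, the following hold simultaneously:
\begin{enumerate}
\item[(i)] $\|g\|_\rho\le C_1\sqrt\ell\,\mu^r$ and $\cW(\mu)\le C_1\mu^r$;
\item[(ii)] $\|S_M\bfu\|_\rho\le C_1\sqrt\ell\,\|\bfu\|_{H_k}$ for all $\bfu\in\mathbb R^M$ and $k\le K_{ES}$;
\item[(iii)] $\|\bfu_k-\bfv\|_{H_k}+(k-1)\Delta_k\le C_1\ell\,(\cW_k+\mu^r)$ for all $k\le K_{ES}$ with $\lambda_k\le\mu$.
\end{enumerate}
\end{proposition}

The proposition is proved in Sections \ref{sec:sampling}--\ref{sec:keyproof}.

\subsection{Comparison with Earlier Analyses}

Several ingredients are inherited. The use of a threshold crossing to bound the noise level, the telescoping sum, and the resolvent identity for neighboring estimators come from \cite{lin,wcw}. The population solution $\bfv$, the resolvent expansion of its residual, and the idea of obtaining $\beta$ by interpolating between two bounds come from \cite{rudi}. Conditioning on the design is standard; see \cite{hsu}. Lemma \ref{sampling} combines two known devices. One is the mean-square contraction of the randomized Kaczmarz method \cite{strohmer}. The other is an energy inequality of the kind used for the Widrow--Hoff rule \cite{cesa,hassibi}, whose version for projections underlies Sen's noncommutative union bound \cite{sen}.

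The simplification comes from the steps that disappear. Because of \eqref{normal}, no approximation bound or learning rate is needed at the individual grid points, and the comparison bound reduces to two linear identities. The noise is bounded directly by $\cN_{M,D}$, so one upper bound at $\mu$ replaces the two-sided comparison of empirical and population effective dimensions used in \cite{blanchard,lin}. The operator Bernstein inequality and the Cordes-type inequalities for fractional powers, on which \cite{rudi,lin} rely, are not needed either.

\section{Theory}\label{sec:theory}

We state the main result, deduce it from Proposition \ref{key}, and then prove the proposition.

\begin{theorem}\label{main}
Assume \eqref{standing} and \eqref{budget}, and let $c_0>0$. With probability at least $1-\delta$, the estimator selected by \eqref{rule} satisfies
\[
\|f_{M,D,\lambda_{ES}}-f_\rho\|_\rho\le C\,n^{-\frac r{2r+\gamma}}\log^{7/2}\frac{16}{\delta_D},
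\]
where $C$ depends only on $\kappa,B,\sigma,R,Q,F,r,\gamma$ and $c_0$.
\end{theorem}

The theorem of Wang, Chen and Wang is a special case.

\begin{corollary}[{\cite[Theorem 2]{wcw}}]\label{cor}
Assume \eqref{standing} and $M\ge c_{\mathrm{RF}}\lambda_{K_{ES}}^{-\beta}\log(\kappa^2nK_{\max}/\delta)$ with $c_{\mathrm{RF}}=2(1+F)$. Then, with probability at least $1-\delta$,
\[
\|f_{M,D,\lambda_{ES}}-f_\rho\|_\rho\le C\,n^{-\frac r{2r+\gamma}}\log^4\frac{16}{\delta_D}.
\]
\end{corollary}

\begin{proof}
We have $\lambda_{K_{ES}}\le\mu$ and $20n/\delta\le(2n/\delta)^2\le(\kappa^2nK_{\max}/\delta)^2$, so \eqref{budget} holds. Also $\ell\ge1$.
\end{proof}

\begin{remark}
For fixed $h$ and $\delta$, the endpoint $\lambda_{K_{ES}}$ is of order $(\log n)/n$. When $r=1/2$ and $\alpha=\gamma=1$, Corollary \ref{cor} thus requires order $n$ features, whereas Theorem \ref{main} requires order $\sqrt n\log n$, as for oracle tuning \cite{rudi}. The freedom in $c_0$ concerns the rate only: our constant $C$ grows rapidly as $c_0\to0$.
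\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
In this proof, hidden constants may also depend on $c_0$. Suppose first that $c_0\ell\ge4C_1$, and work on the event of Proposition \ref{key}. Let $k^*$ be the smallest index with $\lambda_{k^*}\le\mu$. By \eqref{standing}, $k^*\le K_{ES}$ and $\lambda_{k^*}\ge\mu/2$. Put $j=\max\{\widehat k,k^*\}$, so that (iii) applies at $j$.

We claim that $\cW_j\lesssim\mu^r$. If $j=k^*$, then $\cW_j\le2\cW(\mu)$ and (i) applies. Otherwise $j=\widehat k\ge2$ belongs to $\mathcal I$. Since $\cW_j\le2\cW_{j-1}$, we then have
\[
2C_1\ell\,\cW_j\le c_0\ell^2\cW_{j-1}\le(j-1)\Delta_j\le C_1\ell\,(\cW_j+\mu^r),
\]
and so $\cW_j\le\mu^r$.

An index $k$ with $\widehat k<k\le j$ lies outside $\mathcal I$ and satisfies $H_j\preceq H_{k-1}$ and $\cW_{k-1}\le\cW_j$. Hence
\[
\|\bfu_{\widehat k}-\bfu_j\|_{H_j}\le\sum_{\widehat k<k\le j}\Delta_k\le c_0\ell^2\cW_j(1+\log K_{\max})\le c_0\ell^3\cW_j .
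\]
By (i), (ii) and (iii),
\[
\|S_M\bfu_{\widehat k}-f_\rho\|_\rho\le\|g\|_\rho+C_1\sqrt\ell\,\big(\|\bfu_{\widehat k}-\bfu_j\|_{H_j}+\|\bfu_j-\bfv\|_{H_j}\big)\lesssim\ell^{7/2}\mu^r .
\]

If instead $c_0\ell<4C_1$, then $n/\delta\lesssim1$ by the deterministic bound \eqref{logs} below, and a crude estimate suffices. For every $k\le K_{ES}$ we have $\|S_M\bfu_k\|_\rho\le\kappa\lambda_k^{-1/2}\|\mathbf y_D\|_2\le\sqrt n\,\|\mathbf y_D\|_2$. By Markov's inequality, $\|\mathbf y_D\|_2^2\le\sigma^2/\delta$ with probability at least $1-\delta$. The error is then at most $\sigma+\sigma\sqrt{n/\delta}\lesssim n^{-1/2}\le\mu^r$.
\end{proof}

\subsection{An Elementary Sampling Lemma}\label{sec:sampling}

\begin{lemma}\label{sampling}
Let $\psi_1,\dots,\psi_m$ be bounded i.i.d.\ vectors in a separable Hilbert space. Put $A=\E[\psi_1\otimes\psi_1]$ and $\widehat A=m^{-1}\sum_i\psi_i\otimes\psi_i$. For $\lambda>0$, write $A_\lambda=A+\lambda I$ and $\widehat A_\lambda=\widehat A+\lambda I$. Suppose that $t\ge1$ and $t(1+\|A_\lambda^{-1/2}\psi_1\|^2)\le m$ almost surely. Then, with probability at least $1-(4\cN_A(\lambda)+1)e^{-t}$,
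\[
A_\lambda\preceq16t\,\widehat A_\lambda\qquad\text{and}\qquad \cN_{\widehat A}(\lambda)\le3\cN_A(\lambda)+1 .
\]
\end{lemma}

\begin{proof}
Define
\[
X_i=\frac tmA_\lambda^{-1/2}(\psi_i\otimes\psi_i+\lambda I)A_\lambda^{-1/2},\qquad
P_i=(I-X_i)\cdots(I-X_1),\qquad G=A^{1/2}A_\lambda^{-1/2}.
\]
We show that $GP_m$ is small, whereas $P_m$ can move a vector far only if the empirical quadratic form is large on it.

Since $0\preceq X_i\preceq I$ and $\E X_i=(t/m)I$, every fixed $z$ satisfies $\E\|(I-X_i)z\|^2\le(1-t/m)\|z\|^2$. By independence,
\[
\E\|P_m^*G\|_{\mathrm{HS}}^2\le e^{-t}\|G\|_{\mathrm{HS}}^2=e^{-t}\cN_A(\lambda).
\]
So $\|GP_m\|\le1/2$ outside an event of probability at most $4\cN_A(\lambda)e^{-t}$.

Now take any $u$, and let $z=A_\lambda^{1/2}u$ and $w_i=z-P_iz$, with $w_0=0$. Then $w_i=w_{i-1}+X_id_i$, where $d_i=z-w_{i-1}$. As $X_i^2\preceq X_i$,
\[
\|w_i\|^2-\|w_{i-1}\|^2\le2\langle w_{i-1},X_id_i\rangle+\langle d_i,X_id_i\rangle
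=\langle z,X_iz\rangle-\langle w_{i-1},X_iw_{i-1}\rangle\le\langle z,X_iz\rangle .
\]
Summing gives $\|z-P_mz\|^2\le t\|\widehat A_\lambda^{1/2}u\|^2$. We have $\|G\|\le1$, so when $\|GP_m\|\le1/2$,
\[
\|z\|\le\|Gz\|+\sqrt\lambda\|u\|\le\tfrac12\|z\|+\|z-P_mz\|+\sqrt\lambda\|u\|\le\tfrac12\|z\|+2\sqrt t\,\|\widehat A_\lambda^{1/2}u\| .
\]
This is the first assertion.

For the second, $J=\widehat A\widehat A_\lambda^{-1}$ satisfies $J\preceq I$ and $\lambda J\preceq\widehat A$. Since $I=G^2+\lambda A_\lambda^{-1}$,
\[
\cN_{\widehat A}(\lambda)=\Tr(JG^2)+\Tr(\lambda JA_\lambda^{-1})\le\cN_A(\lambda)+\frac1m\sum_i\|A_\lambda^{-1/2}\psi_i\|^2 .
\]
The summands have mean $\cN_A(\lambda)$ and are at most $m/t$. Apply \eqref{scalar}.
\end{proof}

From here on, $t=\log(20n/\delta)$. It is comparable with $\ell$:
\begin{equation}\label{logs}
\ell\le t\le\ell+\log n\qquad\text{and}\qquad t\lesssim\ell .
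\end{equation}
The first part follows from $t-\ell=\log(n/(4K_{\max}))$. For the second, $K_{\max}\ge n/(8\kappa^2h)$ and $h\le1/\mu$ give $t-\ell\le\log(2\kappa^2)+t/(2r+\gamma)$, and $2r+\gamma>1$.

We use Lemma \ref{sampling} three times, always with $\Tr A\le\kappa^2$ and $\lambda\ge4\kappa^2/n$. Each use therefore fails with probability at most $(n+1)e^{-t}$.

\subsection{Random Features at the Oracle Scale}

\begin{lemma}\label{features}
Assume \eqref{standing} and \eqref{budget}. With probability at least $1-(n+3)e^{-t}$ over the features,
\[
\cN_M(\mu)\lesssim\mu^{-\gamma},\qquad \|g\|_\infty^2\lesssim tn\mu^{2r},\qquad \|g\|_\rho^2\lesssim t\mu^{2r}.
\]
\end{lemma}

\begin{proof}
Write $L_\mu=L_K+\mu I$. By Assumption \ref{ass5} and \eqref{budget}, Lemma \ref{sampling} applies to the vectors $\psi_{\bfw_j}$ at $\lambda=\mu$. It gives the first bound and, after inversion,
\begin{equation}\label{inverse}
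(L_M+\mu I)^{-1}\preceq16t\,L_\mu^{-1}.
\end{equation}
Consequently,
\[
\|\bfv\|_2^2\le\langle f_\rho,(L_M+\mu I)^{-1}f_\rho\rangle\le16tR^2\sup_{0\le x\le\kappa^2}(x+\mu)^{2r-1}\lesssim t(1+\mu^{2r-1})\le2tn\mu^{2r}.
\]
The second bound follows from $\|g\|_\infty\le\sigma+\kappa\|\bfv\|_2$.

For the third, let $g_0=\mu L_\mu^{-1}f_\rho$, so that $\|g_0\|_\rho\le R\mu^r$. The resolvent identity reads $g-g_0=(L_M+\mu I)^{-1}(L_K-L_M)g_0$. With \eqref{inverse}, it gives
\begin{equation}\label{residual}
\|g-g_0\|_\rho\le4\sqrt{\frac t\mu}\,\Big\|\frac1M\sum_j\zeta_{\bfw_j}-\E\zeta_{\bfw}\Big\|_\rho,
\qquad \zeta_{\bfw}=\langle\psi_{\bfw},g_0\rangle L_\mu^{-1/2}\psi_{\bfw}.
\end{equation}
One computation bounds both the size and the variance of $\zeta_{\bfw}$. Let $T$ be either of the positive operators
\[
\psi_{\bfw}\otimes\psi_{\bfw},\qquad \E\big[\|L_\mu^{-1/2}\psi_{\bfw}\|_\rho^2\,\psi_{\bfw}\otimes\psi_{\bfw}\big].
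\]
By Assumptions \ref{ass1}, \ref{ass4} and \ref{ass5}, $T\preceq aI$ and $T\preceq bL_\mu$, where $a=\kappa^2(1+Q^2)\mu^{-\gamma}$ and $b=F\mu^{-\alpha}$. Split $g_0=g_1+g_2$, where $g_1$ is the component in the eigenspaces on which $bL_\mu$ exceeds $a$. Since $\min\{a,x\}\le a^sx^{1-s}$,
\[
\langle g_0,Tg_0\rangle\le2a\|g_1\|_\rho^2+2b\langle g_2,L_\mu g_2\rangle\le2a^sb^{1-s}\langle g_0,L_\mu^{1-s}g_0\rangle .
\]
As $2r\le1+s$, the last inner product is at most $R^2\mu^2\sup_{x\ge0}(x+\mu)^{2r-1-s}=R^2\mu^{2r+1-s}$. Because $\beta=s\gamma+(1-s)\alpha+s$, we obtain $\langle g_0,Tg_0\rangle\lesssim\mu^{2r+1-\beta}$. The two choices of $T$ yield
\[
\|\zeta_{\bfw}\|_\rho^2\lesssim\mu^{2r+1-\beta-\alpha}\le\mu^{2r+1-2\beta},\qquad \E\|\zeta_{\bfw}\|_\rho^2\lesssim\mu^{2r+1-\beta}.
\]
Apply \eqref{bern} to $\xi_j=(\zeta_{\bfw_j}-\E\zeta_{\bfw})/M$ and use $\mu^{-\beta}t\le M$. With probability at least $1-2e^{-t}$, the norm on the right of \eqref{residual} is $\lesssim\mu^{r+1/2}$. This proves the third bound.
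\end{proof}

\subsection{Proof of Proposition \ref{key}}\label{sec:keyproof}

Fix features for which the conclusions of Lemma \ref{features} hold.

\emph{Step 1: the design.} Let $\theta=t/\ell$, so that $1\le\theta\lesssim1$ by \eqref{logs}. For $\lambda\ge\lambda_{K_{ES}}$, condition \eqref{admissible} gives $(1+\kappa^2/\lambda)\ell\le n/2$. Hence
\[
t\Big(1+\frac{\kappa^2}{\theta\lambda}\Big)=(t-\ell)+\Big(1+\frac{\kappa^2}\lambda\Big)\ell\le\log n+\frac n2\le n .
\]
So Lemma \ref{sampling} applies to the vectors $\bfphi_M(\bfx_i)$, with $A=C_M$ and $\widehat A=C_{M,D}$, at the two scales $\theta\lambda_{K_{ES}}$ and $\theta\mu$. The first scale gives $C_M\preceq16t\theta H_k$ for all $k\le K_{ES}$, which is (ii). The second gives
\[
\cN_{M,D}(\mu)\le\theta\cN_{M,D}(\theta\mu)\le\theta(3\cN_M(\mu)+1)\lesssim\mu^{-\gamma}.
\]
Since $n\mu\ge1$, it follows that $\cW(\mu)\lesssim\sqrt{\mu^{-\gamma}/n}=\mu^r$. With Lemma \ref{features}, this proves (i). Also, by \eqref{scalar}, with probability at least $1-e^{-t}$,
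\begin{equation}\label{empres}
\|g\|_D^2\le2\|g\|_\rho^2+\frac tn\|g\|_\infty^2\lesssim\ell^2\mu^{2r}.
\end{equation}

\emph{Step 2: the noise.} Condition also on $\bfx_1,\dots,\bfx_n$, which fixes $H_k$ and $\cW_k$. The variables $\varepsilon_i=y_i-f_\rho(\bfx_i)$ are independent and centered, with $p$-th absolute moments at most $\frac12p!(2\sigma)^2(2B)^{p-2}$. Let $\boldsymbol\varepsilon_D=n^{-1/2}(\varepsilon_i)_{i\le n}$. Then $H_k^{-1/2}\Phi\boldsymbol\varepsilon_D=\sum_i\varepsilon_i\boldsymbol a_i$, where
\[
\boldsymbol a_i=\frac1nH_k^{-1/2}\bfphi_M(\bfx_i),\qquad \sum_i\|\boldsymbol a_i\|_2^2=\frac{\cN_{M,D}(\lambda_k)}n\le\cW_k^2 .
\]
In particular $\|\boldsymbol a_i\|_2\le\cW_k$, so \eqref{bern} applies with $V=(2\sigma\cW_k)^2$ and $b=2B\cW_k$. With probability at least $1-2K_{ES}e^{-t}$,
\begin{equation}\label{noise}
\|H_k^{-1/2}\Phi\boldsymbol\varepsilon_D\|_2\lesssim\ell\,\cW_k\qquad\text{for all }k\le K_{ES}.
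\end{equation}
The failure probabilities of Lemma \ref{features} and Steps 1 and 2 add up to at most
\[
\big[(n+3)+2(n+1)+1+n/2\big]e^{-t}\le20ne^{-t}=\delta .
\]

\emph{Step 3: two identities.} Let $k\le K_{ES}$ satisfy $\lambda_k\le\mu$. By (ii), $\|H_k^{-1/2}S_M^*\|\lesssim\sqrt\ell$. The normal equation \eqref{normal} and (i) then give
\begin{equation}\label{bias}
\lambda_k\|H_k^{-1/2}\bfv\|_2\le\|H_k^{-1/2}S_M^*g\|_2\lesssim\ell\mu^r .
\end{equation}
Put $\mathbf g_D=n^{-1/2}(g(\bfx_i))_{i\le n}$, so that $\mathbf y_D=\Phi^T\bfv+\mathbf g_D+\boldsymbol\varepsilon_D$. From $H_k\bfu_k=\Phi\mathbf y_D$ we get the first identity,
\[
H_k(\bfu_k-\bfv)=\Phi\boldsymbol\varepsilon_D+\Phi\mathbf g_D-\lambda_k\bfv .
\]
Multiply by $H_k^{-1/2}$ and note that $\|H_k^{-1/2}\Phi\|\le1$. The three terms are bounded by \eqref{noise}, \eqref{empres} and \eqref{bias}, whence $\|\bfu_k-\bfv\|_{H_k}\lesssim\ell(\cW_k+\mu^r)$.

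For $k\ge2$, the equality $H_{k-1}\bfu_{k-1}=H_k\bfu_k$ gives the second identity,
\[
H_{k-1}(\bfu_k-\bfu_{k-1})=(\lambda_{k-1}-\lambda_k)\bfu_k=\frac{\lambda_k}{k-1}\bfu_k .
\]
Since $H_{k-1}\succeq H_k\succeq\lambda_kI$,
\[
(k-1)\Delta_k\le\lambda_k\|H_k^{-1/2}\bfu_k\|_2\le\|\bfu_k-\bfv\|_{H_k}+\lambda_k\|H_k^{-1/2}\bfv\|_2\lesssim\ell(\cW_k+\mu^r).
\]
This proves (iii). \qed

\section{Conclusion}\label{sec:conc}

The oracle-rate guarantee for NESR follows from one reference vector, one elementary sampling lemma, and Bernstein's inequality. The argument treats the well-specified and misspecified cases together, and it shows that the rule needs no more features, in order of magnitude, than the known guarantees for oracle tuning. We have not tried to optimize the power of the logarithm. The budget \eqref{budget} still depends on unknown exponents, and choosing $M$ from the data, as \cite{nguyen} does for a different rule, is not addressed here.

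\end{document}
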